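# Nonpolynomiality and Uniform Approximation by RBF Networks on Curved Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a complete, simply connected, real-analytic Riemannian manifold without conjugate points, with distance $d$. Call a continuous function $g$ on $[0,\infty[$ universal if the functions $g(r\,d(a,\cdot))$ $(a\in M,\ r>0)$ span a dense subspace of $C(M)$. We prove that every $g$ other than an even polynomial is universal, with no growth condition. On a symmetric space of nonpositive curvature, the converse holds if, and only if, some de Rham factor is flat or has only even root multiplicities. On the remaining spaces, the nonuniversal functions are exactly the even polynomials below a finite degree. The corresponding problem for Jacobi translates, the curved counterparts of Hankel translates, is also solved.

## 1. Introduction and Motivation

*1.1. RBFNNs and Nonpolynomiality.* Write $I=]0,\infty[$ and $g_r(t)=g(rt)$. A radial basis function neural network (RBFNN) on $\mathbb R^n$ is a linear combination of functions $g_r(\|x-a\|)$. Chen and Chen [1] showed that, for a continuous tempered activation function $g$, these networks are dense on compacta exactly when $g$ is not an even polynomial. See also [2], and [3] for ridge functions.

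Marrero [4] found that this criterion survives when the ordinary translation is replaced by the Hankel translation of order $\mu>-1/2$. After removal of the weight $x^{\mu+1/2}$, her networks are spanned by the functions
$$x\longmapsto\int_{-1}^1 g_r\Big(\sqrt{a^2+x^2+2axs}\Big)(1-s^2)^{\mu-1/2}\,ds\qquad(a,r\in I).\tag{1}$$

Both halves of her proof depend on flatness. Sufficiency uses the fact that dilations normalize translations, which confines the Hankel transform of a nonuniversal activation function to the origin. Necessity uses the fact that the Bessel operator lowers the degree of a polynomial. Neither fact holds in a curved space, and we ask what remains of the criterion there.

*1.2. Geodesic and Jacobi Translates.* Throughout, $M$ is a complete, simply connected, real-analytic Riemannian manifold of dimension $n\ge1$ without conjugate points, for instance an analytic Cartan–Hadamard manifold. Each $\exp_a$ is then an analytic diffeomorphism, with inverse $\log_a$, and $\Gamma=d^2$ is analytic on $M\times M$.

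We call $g\in C[0,\infty[$ *universal on $M$* if the networks
$$x\longmapsto\sum_{i=1}^m w_i\,g\big(r_i\,d(a_i,x)\big)\qquad(m\in\mathbb N,\ a_i\in M,\ r_i\in I)\tag{2}$$
are dense in $C(M)$ for uniform convergence on compacta. Scalars are complex, although real weights suffice for real functions. A *measure* will always be complex and compactly supported. We write $f\perp\gamma$ when
$$\int f(d(a,x))\,d\gamma(x)=0\qquad(a\in M).\tag{3}$$
By duality, $g$ fails to be universal exactly when some measure $\gamma\ne0$ satisfies $g_r\perp\gamma$ for all $r\in I$.

The curved version of (1) is the Jacobi translation of orders $\mu\ge\nu\ge-1/2$, with $\mu>-1/2$:
$$(\tau_af)(x)=\int f\big(\operatorname{arcosh}|\cosh a\cosh x+\zeta\sinh a\sinh x|\big)\,dm(\zeta).\tag{4}$$
Here $m$ is the probability measure on the closed unit disc with density proportional to $(1-|\zeta|^2)^{\mu-\nu-1}|\operatorname{Im}\zeta|^{2\nu}$, or its weak limit in the boundary cases [5]. At small scales, (4) reduces to the translation in (1).

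Earlier work on curved spaces treats particular kernels or other architectures. Lyons' theorem [6] gives the universality of $g(t)=t$ on real hyperbolic spaces. In [7, 8], positive definite kernels on symmetric spaces are shown to be universal under conditions on their spectral densities. The networks of [9] factor through Euclidean feature maps, and those of [10] are horospherical analogues of ridge networks. These results do not decide which $g$ can be used in (2).

*1.3. Symmetric Spaces.* Let $X=G/K$ be a symmetric space of noncompact type and rank $\ell$, with $G$ connected and origin $o$. Let $\mathfrak a\subset\mathfrak p=T_oX$ be maximal abelian, identified with its dual, with positive chamber $\mathfrak a^+$, positive roots $\Sigma^+$ and multiplicities $m_\alpha$. We use the following standard facts [11–13].

(S1) The algebra $\mathbb D(X)$ of invariant differential operators is a polynomial algebra in $\ell$ generators. Each $D\in\mathbb D(X)$ acts on $K$-invariant functions through an operator $\operatorname{rad}D$ on $\mathfrak a^+$, whose coefficients are polynomials in $e^{-\alpha}$ and $(1-e^{-2\alpha})^{-1}$ $(\alpha\in\Sigma^+)$. The Laplacian has radial part
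$$L=\Delta_{\mathfrak a}+\sum_{\alpha\in\Sigma^+}m_\alpha(\coth\alpha)\,\partial_\alpha.\tag{5}$$

(S2) Each $x\in X$ lies in $K\exp H(x)\,o$ for a unique $H(x)\in\overline{\mathfrak a^+}$. The map $H$ is Lipschitz, and $|H(x)|=d(o,x)$. Also $x=b\exp B(x)\,o$, with $B(x)\in\mathfrak a$ and $b$ in the nilpotent group attached to $\Sigma^+$. The image under $B$ of a nonzero, smooth, $K$-invariant measure is nonzero (injectivity of the Abel transform).

(S3) If $\alpha$ and $2\alpha$ are roots, then $m_\alpha$ is even and $m_{2\alpha}$ is odd. In type $G_2$ all multiplicities are equal. Two simple roots spanning a system of type $A_2$ have multiplicity $1$, $2$, $4$ or $8$.

Call an irreducible $X$ *even* if all $m_\alpha$ are even. The even spaces are the real hyperbolic spaces of odd dimension, the spaces $G/K$ with $G$ complex, $SU^*(2m)/Sp(m)$, and $E_{6(-26)}/F_4$.

*1.4. Objectives.* We show that the sufficiency of nonpolynomiality is general, while its necessity depends on a parity condition.

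(i) On every $M$ as above, each continuous $g$ that is not an even polynomial is universal (Theorem 6).

(ii) If $M$ is symmetric, the nonuniversal functions are exactly the even polynomials of degree less than a threshold $2\kappa(M)$. The threshold is infinite if, and only if, $M$ has a flat or an even factor (Theorem 10).

(iii) For Jacobi translates every nonconstant $g$ is universal, unless $2\mu$ and $2\nu$ are both odd integers. In that case the criterion of [4] holds (Theorem 12).

The parity comes from the formula
$$\Big(\partial_x^2+\frac mx\,\partial_x\Big)x^j=j(j+m-1)\,x^{j-2}.\tag{6}$$
Iterates of this Bessel operator can annihilate an odd power only when $m$ is even. The operator (5) has complex singularities away from the origin, and an even polynomial acquires odd terms when it is expanded about them.

Section 2 collects three lemmas on exponentials, and Section 3 proves (i). Section 4 extends the parity argument to root systems. Sections 5 and 6 prove (ii) and (iii).

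## 2. Exponentials and Compactly Supported Measures

We use Schwartz's theorem [14]: every proper, closed, translation-invariant subspace of $C(\mathbb R)$ is the closed span of the functions $s^je^{zs}$ that it contains.

**Lemma 1.** *Let $V$ be a closed subspace of $C[0,\infty[$ annihilated by a nonzero measure supported in $I$, and suppose $g_r\in V$ $(r\in I)$. Then $g$ is a locally uniform limit on $I$ of linear combinations of functions $t^z\log^jt$ such that $t^z\log^it\in V$ for $0\le i\le j$.*

*Proof.* Let $U\subset C(\mathbb R)$ be the closed span of the translates of $h(s)=g(e^s)$. Then $\sigma*U=0$ for some measure $\sigma\ne0$, so Schwartz's theorem applies. Let $U_z$ consist of the elements of $U$ of the form $p(s)e^{zs}$, with $p$ a polynomial.

Write $\sigma=(\partial_s-z)^m\sigma_z$, where $\sigma_z$ is a measure with $\int e^{-zs}d\sigma_z\neq0$. Convolution with $\sigma_z$ maps $U$ continuously into the finite-dimensional space $\ker(\partial_s-z)^m$. It maps $U_z$ injectively into itself, hence onto itself. Thus every element of $U_z$ is a finite combination of translates of $\sigma_z*h$.

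In the variable $t=e^s$, such a combination has the form $\int g_r\,d\eta(r)$ for a measure $\eta$ on $I$, and so belongs to $V$. Finally, $U_z$ is translation invariant, so it contains $s^ie^{zs}$ $(i\le j)$ whenever it contains $s^je^{zs}$. □

**Lemma 2.** *Let $\gamma$ be a measure on $\mathbb R^n$ with support $E$, and let $\psi\le0$ be continuous on $E$. Suppose there are $c,\delta>0$ and a sequence $N\to\infty$ along which, for every polynomial $p$,*
$$\sup_{s\in\mathbb C,\ |s-N|\le\delta N}\Big|\int p\,e^{s\psi}d\gamma\Big|=O(e^{-cN}).\tag{7}$$
*Then $\psi<0$ on $E$.*

*Proof.* We may assume $\delta<1$. Multiply $p$ by a constant so that the integral $F(s)$ is bounded by $1$ for $\operatorname{Re}s\ge0$ and by $e^{-cN}$ on the discs in (7). Put $c'=c/\log(3/\delta)$. The maximum principle on the half-plane minus the disc gives
$$|F(s)|\le\Big|\frac{s-N}{s+N}\Big|^{c'N}.$$
Letting $N\to\infty$, we obtain $|F(s)|\le e^{-2c'\operatorname{Re}s}$. By the Paley–Wiener theorem, the image of $p\gamma$ under $\psi$ vanishes on $]-2c',\infty[$. Since $p$ is arbitrary, $\gamma$ vanishes where $\psi>-2c'$. □

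The next lemma is a uniqueness theorem of the kind studied by Ronkin and Berndtsson [15]. We give a direct proof.

**Lemma 3.** *Let $\beta\ne0$ be a measure on $\mathbb R^\ell$. Then $F(\xi)=\int e^{\xi\cdot y}d\beta(y)$ has $o(N^\ell)$ zeros in $\mathbb Z^\ell\cap[0,N]^\ell$.*

*Proof.* Let $\mathcal D(T)\subset\mathbb C^\ell$ denote the closed polydisc of radius $T$ about a given real point, and let $T\ge1$, $A\ge3$. Suppose $f$ is holomorphic, $|f|\le1$ on $\mathcal D(AT)$, and $f$ vanishes at $\theta T^\ell$ or more lattice points of $\mathcal D(T)$. We claim that
$$|f|\le(CA^{-c})^T\quad\text{on }\mathcal D(T),\tag{8}$$
where $C,c>0$ depend only on $\theta>0$ and $\ell$.

This is trivial for $\ell=0$. For $\ell\ge1$, at least $m=\lceil 3^{1-\ell}\theta T/2\rceil$ integer slices $\xi_1=\text{const}$ contain $\theta T^{\ell-1}/6$ or more of the zeros. By induction, (8) holds on these slices. Interpolate in $\xi_1$ at $m$ such integers. On $\mathcal D(T)$, the moduli of the Lagrange polynomials have sum at most $(4T)^{m-1}/(m-1)!\le e^{4T}$, and Hermite's remainder is at most $2(3/A)^m$. This proves (8).

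Suppose the lemma is false. Along a sequence $N\to\infty$, the measures $N^{-\ell}\sum\delta_{\xi/N}$, summed over the zeros in question, converge to a nonzero measure dominated by Lebesgue measure. Choose $\xi_0\ne0$ at which the limit has positive density and the convex function $h(\xi)=\max_{y\in\operatorname{supp}\beta}\xi\cdot y$ is differentiable. Translating $\beta$ does not change the zeros of $F$. We may therefore assume that $0\in\operatorname{supp}\beta$ and $h(\xi)=o(|\xi-\xi_0|)$ as $\xi\to\xi_0$.

Center the polydiscs at $N\xi_0$ and put $T=\delta N$. There is $\theta>0$ with the following property. For any $A$, if $\delta$ is small and then $N$ is large, $\mathcal D(T)$ contains at least $\theta T^\ell$ lattice zeros and $|F|\le e^T$ on $\mathcal D(AT)$. For large $A$, (8) gives $|F|\le e^{-T}$ on $\mathcal D(T)$. Cauchy's estimates for $p(\partial)F$ now yield (7) with $\psi(y)=\xi_0\cdot y$. Since $\psi(0)=0$, this contradicts Lemma 2. □

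## 3. Nonpolynomial Activation Functions

Lemma 1 will reduce the problem to powers of the distance. We first exclude the singular powers. The proof replaces analytic hypoellipticity [16] by a version of the parameter trick of [17].

**Lemma 4.** *Let $f(t)=t^z$ with $\operatorname{Re}z>0$ and $z\notin2\mathbb N$, or let $f(t)=t^z\log t$ with $z\in2\mathbb N$. If $f\perp\gamma$, then $\gamma=0$.*

*Proof.* Identify $M$ with $\mathbb R^n$ by normal coordinates, let $e$ be the first basis vector, and put
$$(\mathcal K_su)(a)=\int f\big(d(a+se,x+se)\big)\,u(x)\,dx.\tag{9}$$
For $a$ and $w=x-a$ in bounded sets and small complex $s$, we have
$$\Gamma_s:=\Gamma(a+se,x+se)=\sum G_{ij}(s,a,w)\,w_iw_j,$$
with analytic $G_{ij}$ and $\operatorname{Re}\Gamma_s\ge c|w|^2$. Hence the kernel in (9) is $|w|^z\,b(s,a,w,w/|w|)$, with $b$ smooth and holomorphic in $s$, plus the term $\Gamma_s^{z/2}\log|w|$ in the logarithmic case.

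Such pseudohomogeneous kernels define pseudodifferential operators of order $-m$, where $m=n+\operatorname{Re}z$, with symbol bounds uniform in $s$ [18, Section 7.1]. For real $s$ these operators are elliptic, because away from the origin the Fourier transform of $f(|w|)$ is a nonzero multiple of $|\xi|^{-n-z}$. Thus, for each coordinate ball $B_R$, the operators
$$\mathcal K_s:L^2(B_R)\longrightarrow H^m(B_{R+1})$$
form a holomorphic family near $s=0$. Moreover, $\mathcal K_0$ has closed range and a finite-dimensional null space $\mathcal N_R$.

The function $\mathcal K_0u$ is analytic off $\operatorname{supp}u$. So if it vanishes near a closed ball containing $\operatorname{supp}u$, it vanishes everywhere. In particular, $\mathcal N_R$ increases with $R$.

Suppose $\gamma\ne0$. By elliptic regularity, $\gamma\in\mathcal N_R$ for large $R$. Since $\dim\mathcal N_R$ is a monotone integer-valued function, we can choose $R$ and $\eta>0$ with
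$$\mathcal N_{R-\eta}=\mathcal N_{R+\eta}=:\mathcal N\ne0.$$
For small real $s$, the null space of $\mathcal K_s$ is then $\{u(\cdot+se):u\in\mathcal N\}$.

Zero is an isolated eigenvalue of $\mathcal K_0^*\mathcal K_0$. The corresponding Riesz projection $\Pi_s$ of $\mathcal K_{\bar s}^*\mathcal K_s$ is holomorphic in $s$ and has rank $\dim\mathcal N$. For real $s$, it is therefore the orthogonal projection onto the null space of $\mathcal K_s$.

Let $x_1^*$ be the maximum of $x_1$ on the supports of the elements of $\mathcal N$. If $v\in L^2(B_R)$ vanishes for $x_1<x_1^*$, then $\Pi_sv=0$ for small $s>0$, and hence for all small $s$. Taking $s<0$, we find that every $u\in\mathcal N$ vanishes for $x_1>x_1^*-|s|$. This is a contradiction. □

For the even powers we compare $\Gamma^k$ with the kernels of the Bargmann transform, in the spirit of [19].

**Lemma 5.** *If $t^{2k}\perp\gamma$ for infinitely many $k\in\mathbb N$, then $\gamma=0$.*

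*Proof.* Suppose $E=\operatorname{supp}\gamma$ is nonempty, and let $k$ run through the given integers.

*Step 1: a quadratic maximum.* Choose $a_1$ with $d(a_1,E)>\operatorname{diam}E$. Let $x_0\in E$ be farthest from $a_1$, at distance $R$, and put $a_0=\exp_{a_1}(-\log_{a_1}x_0)$. Then $d(a_0,x_0)=2R$ and $a_0\notin E$. For $x\in E$ and any $b\in M$,
$$\tfrac12\Gamma(a_0,x)\le\Gamma(a_0,b)+\Gamma(b,x).$$
At $b=a_1$ the right side is at most $2R^2$ and has gradient $2v$, where $v=\log_{a_1}x_0-\log_{a_1}x$. At $b=\exp_{a_1}(-\varepsilon v)$, for a small fixed $\varepsilon>0$, it is therefore at most $2R^2-\varepsilon|v|^2$. Using a suitable multiple $y$ of $v$ as global analytic coordinates on $M$, we get
$$\psi(y):=\log\frac{\Gamma(a_0,x)}{4R^2}\le-|y|^2\quad(y\in E),\qquad 0\in E,\quad\psi(0)=0.\tag{10}$$

Let $\xi$ be normal coordinates for the centroid near $a_0$, and set
$$\Phi(y,\xi)=\log\frac{\Gamma(\xi,y)\,\Gamma(0,0)}{\Gamma(\xi,0)\,\Gamma(0,y)},\qquad d\gamma_k=e^{k\psi}d\gamma.$$
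By hypothesis and analytic continuation,
$$\int e^{k\Phi(y,\xi)}d\gamma_k(y)=0\quad\text{for all small }\xi\in\mathbb C^n.\tag{11}$$
We have $\Phi(y,0)=0$. The matrix $\partial_y\partial_\xi\Phi(0,0)$ is invertible, because $\partial_\xi\Phi(y,0)$ equals $-2\log_{a_0}x/|\log_{a_0}x|^2$ plus a constant.

Fix a ball $\Omega=\{|y|<2\rho\}\subset\mathbb C^n$ near whose closure $\psi$ and $\Phi(\cdot,\xi)$ are holomorphic for small $\xi$. Below, $C$ and $c$ denote positive constants independent of $k$.

*Step 2: a reproducing estimate.* For $w\in\mathbb C^n$ put
$$e_w(y)=e^{k(\bar w\cdot y-|w|^2/2)},\qquad F_k(w)=\int e_w\,d\gamma_k,\qquad m_k=\sup_w|F_k(w)|.$$
Since $|e_w(y)|=e^{k(|y|^2-|y-w|^2)/2}$, (10) gives
$$|F_k(w)|\le\|\gamma\|\,e^{-k|w|^2/4}.\tag{12}$$
Let $u$ be bounded and continuous on $E\cup\Omega$ and holomorphic on $\Omega$, and put $U(y)=|u(y)|e^{-k|y|^2/2}$. We claim that
$$\Big|\int u\,d\gamma_k\Big|\le m_k\Big(\frac k\pi\Big)^n\int_\Omega U+Ce^{-ck}\sup_{E\cup\Omega}U.\tag{13}$$
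It suffices to show that $e^{k\psi}|u-u^*|\le Ce^{-ck}\sup U$ on $E$, where
$$u^*(y)=\Big(\frac k\pi\Big)^n\int_\Omega e_w(y)\,u(w)\,e^{-k|w|^2/2}\,dw.$$

For $|y|\ge\rho$ this follows from (10), since $|u(y)|$ and $|u^*(y)|$ are at most $2^ne^{k|y|^2/2}\sup U$. For $|y|<\rho$, write $w=y+\zeta$. The integrand becomes $e^{-k|\zeta|^2}e^{-k\bar y\cdot\zeta}u(y+\zeta)$. By the mean value property, the ball $|\zeta|<\rho$ contributes $u(y)(1+O(e^{-ck}))$. The rest of $\Omega$ contributes $O(e^{k|y|^2/2-ck}\sup U)$. This proves (13).

*Step 3: exponential decay.* For small $w$, the implicit function theorem gives $\xi(w)=O(|w|)$ with $\partial_y\Phi(w,\xi(w))=\bar w$. Put
$$\Theta_w(y)=\Phi(y,\xi(w))-\Phi(w,\xi(w))-\bar w\cdot(y-w).$$
Since $\Phi(y,0)=0$, we have $|\Theta_w(y)|\le C|w|\,|y-w|^2$ on $E\cup\Omega$.

The function $e_we^{k\Theta_w}$ is a constant multiple of $e^{k\Phi(\cdot,\xi(w))}$. So, by (11), $F_k(w)=\int u\,d\gamma_k$ with $u=e_w(1-e^{k\Theta_w})$. For $|w|\le\delta$, with $\delta$ small, this $u$ satisfies
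$$U(y)\le e^{-k|y-w|^2/2}\big(e^{C\delta k|y-w|^2}-1\big)\le C'\delta\,e^{-k|y-w|^2/4},$$
where $C'$ does not depend on $\delta$. Now (13) gives
$$|F_k(w)|\le4^nC'\delta\,m_k+Ce^{-ck}\qquad(|w|\le\delta).$$
Fix $\delta$ with $4^nC'\delta\le1/2$, and use (12) for $|w|>\delta$. We conclude that $m_k\le Ce^{-ck}$.

Finally, apply (13) to $u=p\,e^{(s-k)\psi}$, with $p$ a polynomial and $|s-k|\le\delta'k$. For a small $\delta'$ independent of $p$, we obtain (7). Lemma 2 then contradicts (10). □

**Theorem 6.** *Let $M$ be a complete, simply connected, real-analytic Riemannian manifold without conjugate points. Every $g\in C[0,\infty[$ that is not an even polynomial is universal on $M$.*

*Proof.* Suppose $\gamma\neq0$ and $g_r\perp\gamma$ $(r\in I)$. Let $E=\operatorname{supp}\gamma$ and $V=\{f\in C[0,\infty[\ :f\perp\gamma\}$.

For some $a\notin E$, the image of $\gamma$ under $d(a,\cdot)$ is nonzero. Otherwise the analytic functions $a\mapsto\int e^{-s\Gamma(a,x)}d\gamma(x)$ would vanish off $E$, and hence everywhere. This would force $\gamma=0$, because $(s/\pi)^{n/2}e^{-s\Gamma}$ is an approximate identity as $s\to\infty$.

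That image is supported in $I$ and annihilates $V$, so Lemma 1 applies. A function $t^z\log^jt$ in $V$ is continuous at $0$, so either $\operatorname{Re}z>0$ or $z=j=0$. By Lemma 4, the functions supplied by Lemma 1 are all of the form $t^{2k}$ with $k\in\mathbb Z_+$. By Lemma 5, there are finitely many of them. Hence $g$ is an even polynomial. □

## 4. Bessel Operators of a Root System

Let $R$ be a reduced root system spanning a Euclidean space $\mathfrak a$, with Weyl group $W$ and $W$-invariant multiplicities $n_\alpha\in\mathbb Z_+$. The Dunkl operators [20]
$$T_\xi=\partial_\xi+\frac12\sum_{\alpha\in R^+}n_\alpha\,\alpha(\xi)\,\frac{1}{\alpha}(1-s_\alpha)\tag{14}$$
commute with one another. For a $W$-invariant polynomial $P$, let $S_P$ be the differential operator that agrees with $P(T)$ on invariant functions. It is obtained by expanding $P(T)$, moving the reflections to the right and deleting them. In rank one, $S_{\xi^2}$ is the operator in (6). We need two facts from [21].

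(D1) The map $P\mapsto S_P$ is an algebra homomorphism. Each $S_P$ is $W$-invariant and has rational coefficients with poles only on the root hyperplanes. If $P$ is homogeneous, $S_P$ lowers degrees by $\deg P$.

(D2) Let $\pi_0$ be the product of the positive roots in one $W$-orbit, and let $\widetilde S_P$ be formed with the multiplicity of that orbit lowered by $2$. There are $W$-invariant differential operators $G_\pm$, with coefficients as in (D1), such that
$$G_-S_P=\widetilde S_PG_-,\qquad G_+G_-=S_{\pi_0^2}.$$

Call a root $\alpha$ *odd* if $n_\alpha$ is odd. Call $(R,n)$ *admissible* if:

(i) every irreducible component contains an odd root;

(ii) in a component of type $G_2$, all roots are odd;

(iii) two odd simple roots spanning a system of type $A_2$ have multiplicity $1$.

Let $\mathcal F(R)$ be the space of rational functions $f$ on $\mathfrak a$ with poles only on the root hyperplanes and $s_\alpha f=(-1)^{n_\alpha}f$ for all $\alpha\in R$. It is stable under $S_P$ and $G_\pm$.

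**Proposition 7.** *If $(R,n)$ is admissible and $P\ne0$, then $S_P$ is injective on $\mathcal F(R)$.*

*Proof.* We use induction on the rank and, for fixed rank, on $\sum n_\alpha$. Rank zero is trivial. Suppose $S_Pf=0$ with $0\neq f\in\mathcal F(R)$. Taking the highest part of $P$ and the lowest part of $f$, we may assume that both are homogeneous. After factoring $P$ and changing $f$, we may also assume that $P$ is irreducible in the polynomial ring of invariants.

*Step 1: descent.* Delete one simple root. Let $R'$ be the subsystem generated by the others, $\mathfrak a'$ its span, and $Z\ne0$ a vector orthogonal to $\mathfrak a'$. Call the deleted root *removable* if $R'$ is admissible. We claim that, in this case,
$$\{P=0\}=\bigcup_{w\in W}w\,\mathfrak a'_{\mathbb C}.\tag{15}$$

Write the variable as $Z+\varepsilon y$ and let $\varepsilon\to0$. Each term of $S_P$ is a product of $\deg P$ factors of the form $\partial_\eta$ or $1/\beta$, each of size $O(1/\varepsilon)$. If a term involves roots outside $R'$, the leftmost of them gives a factor $1/\beta$ with $\beta(Z)\ne0$, which stays bounded. Hence $\varepsilon^{\deg P}S_P$ tends to the operator $S'_P$ formed with $R'$.

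Let $f_0$ be the lowest homogeneous part of $y'\mapsto f(Z+y')$ on $\mathfrak a'$, and let $j$ be its degree. Since $f$ is homogeneous, $f_0$ is a nonzero element of $\mathcal F(R')$, and
$$\varepsilon^{-j}f(Z+\varepsilon y)\longrightarrow f_0(y'),$$
where $y'$ is the projection of $y$ on $\mathfrak a'$. The convergence holds with all derivatives, off the hyperplanes of $R'$. It follows that $S'_{P|\mathfrak a'}f_0=0$, and so $P|_{\mathfrak a'}=0$ by induction.

Thus the invariant $\prod_w\langle wZ,\cdot\rangle$ divides $P^{|W|}$. As $P$ is irreducible, this invariant is a constant times a power of $P$. This proves (15).

*Step 2: the remaining root systems.* By (15), the subsystems obtained from removable roots are all $W$-conjugate.

Every component has a removable root. In rank one, take its only simple root. Otherwise, take an end of its Dynkin diagram different from a given odd simple root. Hence $R$ is irreducible.

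If all roots are odd, every simple root is removable. In rank at least three, deleting an end leaves a connected diagram and deleting an interior node does not. In $B_2$ and $G_2$, the two simple roots have different lengths. So $R$ is $A_1$ or $A_2$.

If both parities occur, $R$ is $B_\ell$, $C_\ell$ or $F_4$, and its diagram is a path with one odd end and one even end. If two or more simple roots were odd, both ends would be removable, and the resulting subsystems would have different numbers of odd simple roots. So exactly one simple root is odd.

Since (14) is unchanged by rescaling roots, two cases remain:

(a) $R=\{\pm e_i,\ \pm e_i\pm e_j\}$ has rank $\ell\ge1$, and only the roots $\pm e_i$ are odd;

(b) $R=A_2$, with multiplicity $1$.

*Step 3: case (a).* The first simple root is removable, with $\mathfrak a'=\{\xi_1=0\}$. By (15), the only irreducible homogeneous invariant whose operator can fail to be injective is, up to a constant, $P=\xi_1^2\cdots\xi_\ell^2$.

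Suppose the roots $e_i\pm e_j$ have positive multiplicity, and put $\pi_0=\prod_{i<j}(\xi_i^2-\xi_j^2)$. Since $P$ does not divide $\pi_0^2$, the operator $G_+G_-$ is injective. So $G_-f\ne0$ and $\widetilde S_PG_-f=0$, contrary to the induction hypothesis.

If those roots are absent or have multiplicity zero, then $S_P=\prod_i(\partial_i^2+mx_i^{-1}\partial_i)$ with $m$ odd. Expand $f$ as an iterated Laurent series in $x_1,\dots,x_\ell$. All its exponents are odd, so (6) gives $S_Pf\ne0$.

*Step 4: case (b).* Take complex linear coordinates $z,w$ in which $W$ is generated by the swap $(z,w)\mapsto(w,z)$ and the rotation $(z,w)\mapsto(e^{2\pi i/3}z,e^{-2\pi i/3}w)$. The root hyperplanes are the zeros of $p=z^3-w^3$. Expanding (14), the operators of the quadratic and cubic invariants are, up to constants,
$$S_2=\partial_z\partial_w+\frac3{2p}\big(z^2\partial_w-w^2\partial_z\big),\qquad S_3=\partial_z^3+\partial_w^3+\frac9{2p}\big((z\partial_z)^2-(w\partial_w)^2\big).\tag{16}$$
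By (15), $P$ is the cubic invariant, so $S_3f=0$.

Put $z=\sigma+\tau$ and $w=\sigma-\tau$. Consider a homogeneous rational function of degree $q$ whose lowest term in $\tau$ is $\sigma^{q-j}\tau^j$. The terms of order $j-2$ in its images under $S_2$ and $S_3$ are, respectively,
$$-\tfrac14j^2\sigma^{q-j}\tau^{j-2},\qquad\tfrac34j^2(q-j+1)\,\sigma^{q-j-1}\tau^{j-2}.\tag{17}$$
So if such a function is odd in $\tau$ and is annihilated by $S_3$, then $q=j-1$.

This applies to $f$. Since $f/p^j$ is a polynomial, we also have $q\ge3j$. Hence $j=-1-2h$ and $q=-2-2h$ for some $h\in\mathbb Z_+$.

Direct differentiation gives
$$(\partial_z^3+\partial_w^3)\frac zp=-\frac{18z(z^3+2w^3)}{p^3},$$
and the remaining term of $S_3$ gives the opposite value. Thus $S_3(z/p)=0$, and by symmetry $S_3(w/p)=0$.

It follows that $f_h=S_2^h\big((z+w)/p\big)$ is annihilated by $S_3$. This function is odd in $\tau$ and has degree $q$, and by (17) it has order $j$ in $\tau$. For a suitable constant $c$, the difference $f-cf_h$ has higher order, and so it must vanish. But $f$ is invariant under the rotations in $W$, whereas the average of $f_h$ over them is zero. Hence $f=0$, a contradiction. □

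## 5. Polynomial Activation Functions on Symmetric Spaces

Let $X$ be of noncompact type and put $u_k=d(o,\cdot)^{2k}$. In [4], polynomials fail to be universal because they satisfy an invariant differential equation. We first show that on $X$ there is no other obstruction.

**Lemma 8.** *There is a measure $\gamma\ne0$ with $t^{2k}\perp\gamma$ if, and only if, $Du_k=0$ for some nonzero $D\in\mathbb D(X)$.*

*Proof.* If $Du_k=0$, take $\gamma=(D^{\mathsf t}\varphi)\,dx$, where $\varphi$ is a test function with $D^{\mathsf t}\varphi\neq0$.

Conversely, let $t^{2k}\perp\gamma\ne0$. This relation is preserved by $G$. After smoothing, translating and averaging over $K$, we may assume that $\gamma$ is smooth and $K$-invariant. By (S2), its image $\beta$ under $B$ is nonzero.

Suppose no nonzero $D$ annihilates $u_k$, and let $D_1,\dots,D_\ell$ generate $\mathbb D(X)$. Then
$$V_N=\operatorname{span}\{D_1^{j_1}\cdots D_\ell^{j_\ell}u_k:0\le j_i<N\}$$
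has dimension $N^\ell$. Put $\omega=\prod_{\alpha\in\Sigma^+}(1-e^{-2\alpha})$. By (S1), there are integers $C,C'$ such that every $v\in V_N$ has the form
$$v(H)=\omega(H)^{-CN}\sum_\xi e^{-\xi(H)}p_\xi(H)\qquad(H\in\mathfrak a^+).\tag{18}$$
Here the $p_\xi$ are polynomials of degree at most $2k$, and $\xi$ runs over combinations of the simple roots with integer coefficients in $[0,C'N]$.

Fix $H_0\in\mathfrak a^+$ such that $\xi\mapsto\xi(H_0)$ is injective on the root lattice. The *leading exponent* of $v\neq0$ is the $\xi$ with $p_\xi\ne0$ that minimizes $\xi(H_0)$. In the filtration of $V_N$ by leading exponents, each quotient has dimension at most $\binom{2k+\ell}{\ell}$. Hence at least $cN^\ell$ distinct leading exponents occur, with $c>0$ independent of $N$.

We show that each leading exponent satisfies
$$\int e^{\xi(B)}\,d\beta(B)=0,\tag{19}$$
which contradicts Lemma 3.

Let $v=Du_k$ have leading exponent $\xi$. Apply $D$ to (3) in the variable $a$, and take $a=\exp(Y)\,o$ with $Y=Y_0+sH_0$. Writing $x=b\exp(B)\,o$, we get
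$$\int v\big(\exp(Y-B)\,b_Y\,o\big)\,d\gamma(x)=0,\qquad b_Y=\exp(-Y)\,b^{-1}\exp(Y).$$
As $s\to\infty$, $b_Y$ tends to the identity exponentially fast, uniformly on $\operatorname{supp}\gamma$. By (S2), the radial coordinate of the argument of $v$ is $Y-B+O(e^{-\varepsilon s})$. Multiplying by $e^{\xi(Y)}$ and using (18), we obtain
$$\int e^{\xi(B)}\,p_\xi(Y_0+sH_0-B)\,d\beta(B)\longrightarrow0.$$
The left side is a polynomial in $s$, so it vanishes at $s=0$ for every $Y_0\in\mathfrak a$. The terms of highest degree in $Y_0$ give (19). □

The bound on poles in the next proof is the mechanism behind the quasi-invariants of Chalykh and Veselov [22]. We write
$$\Lambda=\{Y\in\mathfrak a_{\mathbb C}:\alpha(Y)\in2\pi i\mathbb Z\text{ for all }\alpha\in\Sigma^+\}.$$
A polynomial that vanishes on this lattice is zero.

**Lemma 9.** *If $X$ is even and $p$ is a polynomial on $\mathfrak a$, then $Q(L)p=0$ for some polynomial $Q\ne0$.*

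*Proof.* By (S3), the root system is reduced. The poles of (5) lie on the hyperplanes $\alpha\in i\pi\mathbb Z$, and $L$ commutes with the reflection in each of them. Near a generic point of such a hyperplane, with normal coordinate $x$ and tangential coordinates $y$,
$$L=\partial_x^2+\frac{m_\alpha}x\partial_x+\Delta_y+b_1(x^2,y)\,x\partial_x+b_2(x^2,y)\cdot\nabla_y,$$
where $b_1$ and $b_2$ are holomorphic.

Let $\mathcal O_e$ be the space of holomorphic germs that are even in $x$. By (6), $L$ preserves $\mathcal O_e+x^{1-m_\alpha}\mathcal O_e$. This space contains all holomorphic germs, because $m_\alpha$ is even. Hence $JL^jp$ is entire for every $j$, where $J=\prod_{\alpha\in\Sigma^+}(\sinh\alpha)^{m_\alpha}$.

Write $L^jp=\sum_{|\sigma|\le\deg p}c_\sigma(H)H^\sigma$, where the $c_\sigma$ are polynomials in the functions $\coth\alpha$. Taking differences along $\Lambda$ shows that each $Jc_\sigma$ is entire. Being rational in the exponentials of the simple roots, it is a Laurent polynomial in them.

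Each $c_\sigma$ stays bounded at infinity along every regular real ray. So every exponent $\xi$ of $Jc_\sigma$ satisfies $\xi(H)\le\sum m_\alpha|\alpha(H)|$ for generic $H\in\mathfrak a$, and hence for all $H\in\mathfrak a$. This confines $\xi$ to a finite set independent of $j$. The functions $L^jp$ therefore span a finite-dimensional space. □

**Theorem 10.** *Let $M=\mathbb R^q\times X_1\times\dots\times X_s$ be a simply connected symmetric space of nonpositive curvature, with each $X_i$ irreducible of noncompact type. There is $\kappa(M)\in\mathbb N\cup\{\infty\}$ such that $g\in C[0,\infty[$ fails to be universal on $M$ if, and only if, $g$ is an even polynomial of degree less than $2\kappa(M)$. Moreover:*

(i) *$\kappa(M)=\infty$ if, and only if, $q\ge1$ or some $X_i$ is even;*

(ii) *otherwise, $\kappa(M)=\sum_i\kappa(X_i)$, and $\kappa(X_i)$ is at most the number of positive roots of $X_i$ with odd multiplicity.*

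*Proof.* By Theorem 6, only even polynomials need to be considered.

Suppose first that $M=M'\times M''$, with $M'$ flat or even. Given $k$, some nonzero polynomial $D$ in the Laplacian of $M'$ annihilates $d_{M'}(a,\cdot)^{2j}$ for all $a\in M'$ and $j\le k$. This is clear in the flat case and follows from Lemma 9 in the even case. Since $d^2=d_{M'}^2+d_{M''}^2$, the operator $D$ annihilates every network (2) built from an even polynomial of degree at most $2k$. So no even polynomial is universal, and $\kappa(M)=\infty$.

Now let $M=X$ have no flat or even factor. Define $\kappa(X)$ as the least $k$ such that no nonzero $D\in\mathbb D(X)$ annihilates $u_k$, or as $\infty$ if there is no such $k$. Clearly $\kappa(X)\ge1$.

If $Du_k=0$, then $(\operatorname{rad}D)|H|^{2k}=0$. This identity continues to $\mathfrak a_{\mathbb C}$, and the coefficients of $\operatorname{rad}D$ are $\Lambda$-periodic. So $\operatorname{rad}D$ annihilates all $\Lambda$-translates of the polynomial $|H|^{2k}$, and hence all its translates. Therefore
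$$(\operatorname{rad}D)\big(p(\partial)|H|^{2k}\big)=0\quad\text{for every polynomial }p.\tag{20}$$

Taking for $p(\partial)$ the powers of $\Delta_{\mathfrak a}$, we get $Du_j=0$ for all $j\le k$. Hence even polynomials of degree less than $2\kappa(X)$ are not universal. Conversely, suppose an even polynomial $g$ of degree $2k$ satisfies $g_r\perp\gamma\ne0$ for all $r$. The coefficient of $r^{2k}$ gives $t^{2k}\perp\gamma$. By Lemma 8 and (20), $k<\kappa(X)$.

Next we bound $\kappa(X)$. Let $R$ consist of the indivisible roots, with $n_\alpha=m_\alpha+m_{2\alpha}$. By (S3), $(R,n)$ is admissible. Let $\pi_1\in\mathcal F(R)$ be the product of the odd positive roots of $R$. Its degree $k$ is the number of roots in $\Sigma^+$ with odd multiplicity.

The polynomial $\Delta_{\mathfrak a}\pi_1$ belongs to $\mathcal F(R)$, so it is divisible by $\pi_1$ and hence is zero. Since $\pi_1$ is harmonic, Hobson's identity gives
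$$\pi_1(\partial)|H|^{2k}=2^kk!\,\pi_1.$$
Suppose $Du_k=0$ with $D\ne0$. Then $(\operatorname{rad}D)\pi_1=0$ by (20). In normal coordinates, $D$ therefore annihilates the homogeneous $K$-invariant function on the regular set of $\mathfrak p$ that equals $\pi_1$ on $\mathfrak a^+$.

Rescaling towards the origin, we see that this function is also annihilated by $\widetilde P(\partial)$, where $\widetilde P\ne0$ is the $K$-invariant principal symbol of $D$ at $o$. The radial part of $\widetilde P(\partial)$ is $S_P$, with $P=\widetilde P|_{\mathfrak a}\neq0$ [23]. Thus $S_P\pi_1=0$, contradicting Proposition 7. Hence $\kappa(X)\le k$. This proves (i) and the bound in (ii).

Finally, let $X=X'\times X''$, with thresholds $\kappa'$ and $\kappa''$. Then $\mathbb D(X)=\mathbb D(X')\otimes\mathbb D(X'')$ and
$$u_k=\sum_j\binom kj\,u'_j\otimes u''_{k-j}.$$
Choose $D'\neq0$ annihilating $u'_j$ for all $j<\kappa'$, and choose $D''$ likewise. If $k<\kappa'+\kappa''$, then $D'\otimes D''$ annihilates $u_k$.

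If $k=\kappa'+\kappa''$, it annihilates every term except the multiple of $u'_{\kappa'}\otimes u''_{\kappa''}$. The map $D\mapsto D(u'_{\kappa'}\otimes u''_{\kappa''})$ is injective, being a tensor product of injective maps. So $Du_k=0$ implies $D\,(D'\otimes D'')=0$, and hence $D=0$. Thus $\kappa(X)=\kappa'+\kappa''$. □

**Corollary 11.** *On a real hyperbolic space of odd dimension, $g$ is universal if, and only if, it is not an even polynomial. On a real hyperbolic space of even dimension, and on the complex, quaternionic and octonionic hyperbolic spaces, $g$ is universal if, and only if, it is not constant. On a product of $s$ hyperbolic planes, the nonuniversal functions are the even polynomials of degree less than $2s$.*

## 6. RBFNNs of Jacobi Translates

Let $\tau_a$ be given by (4). In this section,
$$A(t)=\sinh^{2\mu+1}t\,\cosh^{2\nu+1}t,\qquad L=A^{-1}\partial_tA\,\partial_t.$$
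We recall some facts from [5]. The value $(\tau_af)(x)=(\tau_xf)(a)$ depends only on the restriction of $f$ to $[|a-x|,a+x]$. The operator $\tau_a$ preserves even test functions, commutes with $L$, and is symmetric with respect to $A\,dt$. The Jacobi functions
$$\varphi_\lambda(x)=\int|\cosh x+\zeta\sinh x|^{i\lambda-\mu-\nu-1}\,dm(\zeta)\tag{21}$$
satisfy $\tau_a\varphi_\lambda=\varphi_\lambda(a)\varphi_\lambda$ and $L\varphi_\lambda=-(\lambda^2+(\mu+\nu+1)^2)\varphi_\lambda$. A measure $\gamma$ on $[0,\infty[$ is determined by the entire function $\widehat\gamma(\lambda)=\int\varphi_\lambda\,d\gamma$.

**Theorem 12.** *Let $g\in C[0,\infty[$. If $2\mu$ and $2\nu$ are both odd integers, then $\operatorname{span}\{\tau_ag_r:a,r\in I\}$ is dense in $C[0,c]$ for all $c\in I$ if, and only if, $g$ is not an even polynomial. For all other orders, it is dense for all $c\in I$ if, and only if, $g$ is not constant.*

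*Proof.* Constants never give density. Let $\gamma\ne0$ be a measure on $[0,c]$, and put
$$V=\Big\{f\in C[0,\infty[\ :\int\tau_af\,d\gamma=0\ \ (a\in I)\Big\}.$$
Suppose $g_r\in V$ for all $r\in I$. For $a>c$, the functional $f\mapsto\int\tau_af\,d\gamma$ is a measure supported in $I$. It is nonzero, since it sends $\varphi_\lambda$ to $\varphi_\lambda(a)\widehat\gamma(\lambda)$. So Lemma 1 applies.

As $a\to\infty$, the argument of $f$ in (4) is $a+B+O(e^{-2a})$, where $B=\log|\cosh x+\zeta\sinh x|$. By (21), the image $\beta$ of $\gamma\otimes m$ under $B$ is nonzero. Let $h$ be the order of its first nonzero moment. If $f=t^z\log^jt\in V$, Taylor's formula gives
$$f^{(h)}(a)=O(a^{\operatorname{Re}z-h-1}\log^ja).$$
But $f^{(h)}(a)$ is $a^{z-h}$ times a polynomial in $\log a$, so $f^{(h)}=0$. By Lemma 1, $g$ is a polynomial, and each of its monomials lies in $V$.

Suppose $t^k\in V$ with $k\ge1$. Then $\int\tau_a(L^jt^k)\,d\gamma=0$ for $a>c$ and all $j$. The count of leading exponents in Lemma 8 applies, with $\ell=1$ and $\omega=1-e^{-4t}$. It gives $Q(L)t^k=0$ on $I$ for some polynomial $Q\ne0$.

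By periodicity, $Q(L)$ also annihilates $t$ and $t-i\pi/2$. If $2\mu$ is not an odd integer, (6) shows that $L^jt$ has exact order $1-2j$ at $0$ for every $j$, which is incompatible with $Q(L)t=0$. The same argument at $i\pi/2$ applies to $2\nu$. This proves the second assertion.

Now let $2\mu$ and $2\nu$ be odd. The proof of Lemma 9, applied at the points of $(i\pi/2)\mathbb Z$, gives for each $k$ a polynomial $Q\ne0$ such that $Q(L)$ annihilates, on $I$, all polynomials of degree at most $k$. So the networks built from an even polynomial lie in a finite-dimensional space. It remains to show that $t^k\notin V$ when $k$ is odd.

By (6), each $v_j=L^jt^k$ is odd and has order at least $-2\mu$ at $0$. Let $c_j$ be its coefficient of $t^{-2\mu}$. The first nonzero $c_j$ occurs at $j_0=(k+2\mu)/2$. Since $v_0,\dots,v_{j_0}$ have distinct orders, $\deg Q>j_0$. For an even test function $\varphi$, Green's formula reads
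$$\int_0^\infty(L\varphi)\,v_j\,A\,dt=\int_0^\infty\varphi\,v_{j+1}\,A\,dt-2\mu c_j\,\varphi(0).$$
Iterating it, we obtain
$$\int_0^\infty(Q(L)\varphi)\,t^k\,A\,dt=(Q_1(L)\varphi)(0),\tag{22}$$
where $Q_1$ is a nonzero polynomial of degree $\deg Q-1-j_0$.

Take $\varphi=\int\tau_x\chi\,d\gamma(x)$, with $\chi$ an even test function. If $t^k\in V$, the left side of (22) vanishes by the symmetry of $\tau_x$. Hence $\int Q_1(L)\chi\,d\gamma=0$. Choosing $\chi=\varphi_\lambda$ near $[0,c]$ gives $\widehat\gamma=0$, a contradiction. □

## 7. Final Remarks

(i) Theorem 6 fails if conjugate points are allowed. On the unit sphere $d(a,x)+d(a,-x)=\pi$, so $g(t)=t$ is not universal. We do not know whether analyticity of the metric can be weakened to smoothness.

(ii) The cone of real positive definite $m\times m$ matrices, with its affine-invariant metric, has a flat factor. The Euclidean criterion therefore holds on it. On the slice of determinant one, however, every polynomial of degree at least $m(m-1)$ is universal. We have not determined the exact value of $\kappa$ for the irreducible spaces of rank at least two that are not even.

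(iii) The even spaces also occur in the theory of the wave equation: in odd dimensions, their shifted wave equation obeys Huygens' principle [24]. The simplest case of Lemma 9 is the identity $\Delta^2d^2=8$ on three-dimensional hyperbolic space. By contrast, the functions $d(a,\cdot)^2$ span a dense subspace of the continuous functions on the hyperbolic plane.

(iv) It is suggested in [4] that the order of the translation be used as a tuning parameter. For Hankel translates, the criterion for universality does not depend on the order. Theorem 12 shows that for Jacobi translates it does.
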